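# Covering points of X × ℝ^d by k-tours: where LP and SDP hierarchies give an approximation scheme for fixed k

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fix k ≥ 3. Covering points by shortest possible tours from a source, each visiting at most k points, has a polynomial time approximation scheme (PTAS) in ℝ^d but is APX-complete in general metrics. We ask for which geodesic spaces X a scheme survives in X × ℝ^d, and settle the question for the standard hierarchies of convex relaxations. Call a class of spaces *tame* if small-set expanders cannot be routed with bounded congestion inside its balls. For a tame class and any fixed d, a constant level of the Sherali–Adams hierarchy has gap at most 1 + ε. This gives a randomized PTAS whenever shortest paths can be computed. For **every** other class we construct instances in X × ℝ⁴ on which all constant levels of the Lasserre hierarchy have a gap bounded away from 1. The lower bound is unconditional, but it concerns these relaxations rather than all algorithms.

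## 1 Introduction

Let V be a set of n clients and s a source in a metric space with distance w. Several clients may share a point. A *k-tour* leaves s, visits at most k clients and returns. The *k-tour cover problem*, or vehicle routing with unit demands, asks for k-tours of least total weight OPT that visit every client. Throughout, k ≥ 3 is a constant and r_v = w(s,v).

Haimovich and Rinnooy Kan [HR85] found a PTAS in the plane. Asano, Katoh, Tamaki and Tokuyama [AKTT] gave another, valid in any fixed dimension, which moves the clients to a few locations and applies dynamic programming. They also proved the general metric problem APX-complete, so some geometry is necessary.

Later work has lengthened the list of sufficient geometries: bounded highway dimension [BKS18], planar graphs [BKS19], bounded genus [CFKL20] and excluded minors [FL22]. Each of these schemes embeds the metric into a graph of small treewidth. We know of no result that says where the list must end.

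We give such a result. A space is *geodesic* if any two points are joined by a path whose length is their distance. Examples are complete Riemannian manifolds and weighted graphs with their edges regarded as segments. Products carry the ℓ₂ metric.

**Definition.** A *(δ,Δ)-routing* of a finite graph G in a geodesic space maps the vertices into a ball of some radius R and each edge to a shortest path between its ends, so that every path comes within distance δR of at most Δ others. Paths that come this close *conflict*. A class 𝒳 of geodesic spaces is *tame* if for all δ, Δ, h > 0 there is K = K(δ,Δ,h) with the following property. Every graph with a (δ,Δ)-routing in a member of 𝒳 has a vertex set U, with 1 ≤ |U| ≤ K, that is left by at most h|U| edges.

A routed graph has maximum degree at most Δ + 1, and its subgraphs are routed as well.

Our relaxations have one variable T_v for each client v, namely the tour that visits v. For g ≥ 2, a *level-g solution* gives, for each set U of at most g clients, a distribution μ_U on choices (T_v : v ∈ U) in which any two tours are equal or have no client in common. These distributions must agree on common subsets. The probability x_T that T_v = T is then the same for all v ∈ T, and the cost is Σ x_T w(T).

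The least cost LP_g is the value of a linear program of size n^{O(kg)}, the Sherali–Adams relaxation. The Lasserre value SDP_g is obtained by also requiring that f² have nonnegative expectation, evaluated term by term, whenever f is a sum of functions of at most g/2 variables each. Thus LP_g ≤ SDP_g ≤ OPT.

Theorems 2.1 and 3.1 together show that the following are equivalent for every class 𝒳 of geodesic spaces.

1. 𝒳 is tame.
2. For every d, the worst ratio OPT/LP_g in the spaces X × ℝ^d, X ∈ 𝒳, tends to 1 as g → ∞.
3. The worst ratio OPT/SDP_g in the spaces X × ℝ⁴, X ∈ 𝒳, tends to 1 as g → ∞.

The Euclidean problem is the case in which X is a point. We also show that any class admitting embeddings into bounded treewidth with small additive error is tame, so that method cannot cross the boundary either. On the positive side, we obtain schemes that appear to be new for hyperbolic space and for products of minor-free metrics with ℝ^d. Our running times are far worse than those of the specialized schemes above.

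Tameness is a version, relative to the radius, of uniform local amenability [BNSWW13]. Romero, Wrochna and Živný [RWZ23] showed that Sherali–Adams relaxations approximate constraint satisfaction problems on graphs that break into small pieces. Routing instances need not break up in this way, and our proof has to handle congested points separately. The lower bound adapts the arguments of Grigoriev [Gri01] and Schoenebeck [Sch08] to an arbitrary given small-set expander.

## 2 A PTAS for tame classes

**Theorem 2.1** *Let 𝒳 be tame. For every d ≥ 0 and ε > 0 there is g such that OPT ≤ (1+ε)LP_g for all instances in X × ℝ^d, X ∈ 𝒳. If distances and points on shortest paths can be computed in polynomial time, then a cover of expected weight at most (1+ε)OPT can be found in polynomial time.*

### 2.1 Overview of the algorithm

We solve the relaxation and draw its edges between clients as shortest paths. Where many paths pass near one point, tours can exchange their continuations at little cost, so only their numbers need to balance. This plays the role of the characterization lemma of [AKTT], by which a crowded location is served almost entirely in bulk.

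The remaining paths have low congestion, and tameness cuts them into pieces of constant size. We sample each piece independently from its local distribution and reconnect the tours at the crowded points.

### 2.2 Examples of tame classes

**Lemma 2.1** *If 𝒳 is tame, then so is {X × ℝ^d : X ∈ 𝒳}.*

**Proof:** Project a (δ,Δ)-routing to X. Shortest paths project to shortest paths. Fix one projected path P. Take a δR/8-net of P and a δR/8-net of the Euclidean ball that contains the other projection. Their product has constantly many points.

Any path whose projection comes within δR/8 of P passes within δR/2 of one of these points. Paths passing this close to the same point conflict, so there are at most Δ + 1 per point. Hence the projection is a (δ/8, Δ′)-routing for a constant Δ′. □

We use the following consequence of the separator theorem of [AST90]:

(F) For fixed t and α > 0, every K_t-minor-free graph can be broken into components of bounded size by deleting an α fraction of its vertices.

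**Lemma 2.2** *The following classes are tame.*

*(a) Any class in which, for each γ > 0, every finite subset of a ball of radius R has a random non-contracting map into a weighted graph of treewidth bounded in terms of γ, increasing each distance by at most γR in expectation. This includes any class of bounded doubling dimension.*

*(b) Weighted graphs excluding a fixed minor.*

*(c) Real hyperbolic space of a fixed dimension.*

**Proof:** Let G have a (δ,Δ)-routing. It suffices to delete an arbitrarily small fraction of its edges so that the remaining components have bounded size. Some component is then left by few edges.

(a) Mark O(1/δ) points on each path, including its ends, at spacing at most δR/8. Embed the marks. Delete an edge of G if two consecutive marks on it end up more than δR/4 apart. By Markov's inequality this has probability O(γ/δ²).

Represent each surviving edge by the walk that joins its marks by shortest paths in the host graph. Edges whose walks share a vertex conflict, so each host vertex lies on at most Δ + 1 walks. In a tree decomposition of the host, replace each vertex by the ends of these edges. This is a decomposition of bounded width of the surviving graph. Apply (F) and the degree bound.

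In a doubling space, take as host a clique on a net of the ball, with each point attached to its nearest net point.

(b) Choose a maximal δR/4-separated set on the union of the paths. Divide the host into its Voronoi cells, breaking ties consistently so that cells are connected. A path that meets a cell equals, or conflicts with, a fixed path through the cell's center. Hence each cell meets at most Δ + 1 paths, and each path meets boundedly many cells.

Contracting the cells gives a minor-free graph with O(|E(G)|) vertices. Apply (F) to it, and delete the edges of G whose paths meet deleted cells.

(c) Use coordinates (x,z) ∈ ℝ^p × ℝ with metric e^{−2z}|dx|² + dz², centered at the center of the ball. Balls of bounded radius are doubling, so assume that R is large. Choose ℓ between δR/10 and δR/5 with e^ℓ an integer. Take nested grids in ℝ^p with a common random shift, where level j has cells of side e^{jℓ}.

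For an edge uv put z* = max(z_u, z_v, ln|x_u − x_v|). Its path passes within O(1) of (x_u, z*). Give the edge the least level j with jℓ ≥ z* + ℓ. Only O(1/δ) levels occur. Delete the edge if x_u and x_v lie in different cells of that level, which has probability at most pe^{−ℓ}.

The surviving level-j edges of one cell all pass within 2ℓ + O(1) ≤ δR/2 of one point, so there are at most Δ + 1 of them. A component formed by edges of level at most j lies in one level-j cell. It therefore unites at most Δ + 2 components formed by lower levels. All components have size (Δ+2)^{O(1/δ)}. □

**Remark 1** Trees are tame, but products of two trees are not. Given a bipartite graph, take two stars with unit legs, one for each side. Map the two sides to the points (leaf, center) and (center, leaf). The shortest paths of disjoint edges stay at distance at least √2. So all bipartite graphs of a given maximum degree are routed with the same parameters.

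### 2.3 A decomposition lemma

In this subsection V consists of n clients in a ball of a tame space, scaled to have radius 1. Pairs of clients carry weights y_{uv} ∈ [0,1] with Σ_v y_{uv} ≤ 2 for every u, so the total weight is at most n. We fix a shortest path for each pair, and a number θ ∈ (0,1).

**Lemma 2.3** *For every Λ there is K with the following property. Suppose that the path of every pair of positive weight comes within θ of other pairs' paths of total weight at most Λ. Then V has a partition into pieces of size at most K that separates pairs of total weight at most 2θn.*

**Proof:** Put M = 6/θ and K₁ = K(θ, 4MΛ, 1). Choose τ > 0 with K₁(2M)^{K₁}τ ≤ 1/4.

The pairs of weight at least τ form a graph with a (θ, Λ/τ)-routing. Repeatedly remove from it a set U of bounded size that is left by at most θ|U| remaining edges. The removed sets are the pieces. They separate at most θn of these pairs.

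It remains to show that the pairs of weight less than τ have total weight at most θn. Suppose not, and sample each independently with probability My_{uv}. More than 6n are sampled in expectation. Condition on a given pair being sampled.

- With probability at most 1/4 it conflicts with more than 4MΛ other sampled pairs.
- With probability at most 1/4 it lies on a sampled cycle of length at most K₁. Indeed, the expected number of sampled j-edge paths between its ends, for j ≥ 2, is at most (2M)^{j−1}Mτ.

Delete the pairs for which either event occurs. In some outcome at least 3n pairs remain, and they contain a subgraph of minimum degree at least 3. In this subgraph every set U of at most K₁ vertices spans a forest, so more than |U| edges leave it. The subgraph has a (θ, 4MΛ)-routing, contradicting the choice of K₁. □

**Lemma 2.4** *There is g, depending only on the class, k and θ, with the following property. For some K ≤ g, V has a partition into pieces of size at most K, and the pairs of positive weight can be divided into three kinds:*

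- *discarded pairs, of total weight at most 3θn;*
- *internal pairs, whose two clients lie in one piece;*
- *bundled pairs uv, each assigned to a point p, its hub, with w(u,p) + w(p,v) ≤ w(u,v) + 4θ.*

*Every hub receives weight at least kK/θ².*

**Proof:** Mark at most 2/θ + 2 points on each path, including its ends, at spacing at most θ. A pair *passes* a mark p if one of its own marks is within 2θ of p. In that case the required inequality holds.

Repeatedly choose the mark passed by the greatest weight of unassigned pairs, and assign those pairs to it. Call that weight its *load*. Continue until all pairs are assigned. The loads do not increase.

Consider the pairs assigned to marks of load at most Λ. Every mark is passed by weight at most Λ of them. If two paths come within θ, each pair passes a mark of the other. So these pairs satisfy the hypothesis of Lemma 2.3 with (2/θ + 2)Λ in place of Λ. Let K′(Λ) be the resulting piece size.

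Put Λ₀ = 1 and Λ_{i+1} = max(2Λ_i, kK′(Λ_i)/θ²). For some i < ⌈1/θ⌉, the loads in (Λ_i, Λ_{i+1}] sum to at most θn. Discard the corresponding pairs, and bundle those with larger loads. Apply Lemma 2.3 to the rest, discarding the pairs that it separates. Take K = K′(Λ_i). □

### 2.4 Rounding

By Lemma 2.1 we may treat the whole space as tame. Take an optimal level-g solution, and let y_{uv} be the total value of the tours in which u and v are consecutive. A k-tour has weight at least 2/k times the sum of r_v over its clients. Therefore

Σ r_v ≤ (k/2) LP_g.  (1)

Replacing an edge uv by two edges to the source increases the weight by at most 2 min(r_u, r_v).

We first separate the scales by shifted annuli, as in [ACL10]. Let γ = ε/(8k), assuming ε < 1. Cut the axis of ln r into randomly shifted intervals of length ln(1/γ)/γ, and discard the pairs that join different annuli. Clients at the source are served separately at no cost.

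If one of r_u, r_v is at most γ times the other, discarding uv costs at most 2γ max(r_u, r_v) per unit of weight. Otherwise uv is discarded with probability at most γ. The expected total increase is at most 4γΣr_v.

In an annulus of outer radius R, every client has r_v ≥ βR, where β = γ^{1/γ}. Apply Lemma 2.4 to each annulus with θ = γβ. This determines g.

Sample each piece U independently from μ_U. Each client v obtains a tour T_v, and thereby proposes a position in {1,…,k}, a predecessor and a successor. Connect the clients as follows.

1. Keep proposed edges to the source, and proposed internal pairs. Both ends of an internal pair propose it together.
2. For each hub p and position i, consider the clients in position i whose proposed outgoing pair is bundled at p, and the clients in position i + 1 whose proposed incoming pair is bundled at p. Match as many of the first kind as possible to clients of the second kind.
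3. Replace every remaining proposal by an edge to the source.

Positions increase by one along every edge between clients, so the result is a k-tour cover.

Consider an annulus with n′ clients, scaled so that R = 1. Its discarded pairs add at most 6θn′ to the expected weight. Charge each proposal in step 2 the distance from its client to the hub. These charges pay for the matched edges and add at most 4θn′ in expectation.

It remains to count unmatched proposals, each of which costs at most 1. Let y(p,i) be the weight bundled at p that goes from position i to position i + 1, and put y(p) = Σ_i y(p,i). Let Y be the difference between the sizes of the two sides in step 2. Both sides have expected size y(p,i), so E Y = 0.

Moreover, Y is a sum of independent contributions Y_U with |Y_U| ≤ K. Hence

Var Y ≤ K Σ_U E|Y_U| ≤ 2K y(p,i).

By Cauchy–Schwarz, the expected number of unmatched proposals at p is at most √(2kK y(p)) ≤ √2 θ y(p).

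Altogether the annulus adds at most 12θn′, which is at most 12γ times the sum of r_v over its clients. By (1), the expected weight of the cover is at most LP_g + 16γΣr_v ≤ (1+ε)LP_g.

All steps take polynomial time, with the sets in Lemma 2.3 found by exhaustive search. This proves Theorem 2.1. □

## 3 All other classes: a lower bound

**Theorem 3.1** *Let 𝒳 be a class of geodesic spaces that is not tame, and fix k ≥ 3. There is c > 0 such that, for every g, some instance in X × ℝ⁴ with X ∈ 𝒳 has OPT ≥ (1+c)SDP_g.*

By assumption there are δ, Δ, h such that, for every K, some graph G has a (δ,Δ)-routing in a member X of 𝒳 and every vertex set U with 1 ≤ |U| ≤ K is left by more than h|U| edges. Scale so that R = 1, and let N = |V(G)|. **Constants in this section may depend on k, δ, Δ and h, but not on K or g.** We will take K large in terms of g.

### 3.1 A linear system on G

Taking neighbors enlarges any set of at most K vertices by a factor of at least 1 + h/(Δ+1). So there is a constant t such that the t-neighborhood of any U with |U| ≤ K/12 has at least 12|U| vertices. Let the constant B bound the size of a ball of radius t in G.

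**Lemma 3.1** *For a sufficiently large constant q, a power of 2, there is a system of 3N linear equations over 𝔽_q, in variables z_v for v ∈ V(G), with these properties.*

*(a) Each equation sits at a vertex and involves only the ball of radius t around it. At most four equations sit at one vertex.*

*(b) For 1 ≤ j ≤ K/12, every combination of j left-hand sides with nonzero multipliers has more than j nonzero coefficients.*

*(c) Every assignment violates at least N equations.*

**Proof:** At each vertex create four rows with independent uniform coefficients on its ball. Call two rows adjacent if their balls meet. Each row has at most 4B² neighbors.

The balls of j ≤ K/12 rows contain between 3j and Bj variables in total. A fixed combination with nonzero multipliers is uniformly distributed on these variables. The probability that it has at most j nonzero coefficients is at most 2^{Bj}q^{−2j}. Thus the j rows violate (b), for some multipliers, with probability at most (2^B/q)^j.

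A row belongs to at most (4eB²)^j connected sets of j rows. For large q it therefore belongs to a violating connected set with probability at most 1/4. Delete all rows in such sets. In some outcome at least 3N rows remain, and we keep exactly 3N. Property (b) holds for connected sets, and hence for all sets by adding over components.

Now choose uniform right-hand sides. The probability that some assignment satisfies 2N equations is at most q^N · 2^{3N}q^{−2N}, which is less than 1 for q > 8. □

Put b = ⌊K/24⌋.

**Lemma 3.2** *There are consistent distributions ν_W on assignments to the sets W of at most b variables, each satisfying all equations that involve only W. The square of any sum of functions of at most b/2 variables has nonnegative expectation under them.*

**Proof:** Call a coefficient vector a *derivable* if it has at most b nonzero entries and is a combination of at most b rows. By (b) this combination is unique. Let φ(a) be the same combination of right-hand sides. Also by (b), if a and a′ are derivable and a + a′ has at most b nonzero entries, then a + a′ is derivable and φ(a+a′) = φ(a) + φ(a′).

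So the derivable vectors supported in W form a subspace on which φ is linear. Let ν_W be uniform on the assignments satisfying ⟨a,z⟩ = φ(a) for all of them.

Write χ(y) = (−1)^{Tr y} and χ_a(z) = χ(⟨a,z⟩). The expectation of χ_a is χ(φ(a)) if a is derivable, and 0 otherwise. This does not depend on W, which proves consistency.

On vectors with at most b/2 nonzero entries, the relation "a + a′ is derivable" is an equivalence. Choose a representative a₀ of each class. For f = Σ f_a χ_a, the expectation of f² is

Σ_{classes} ( Σ_{a in the class} f_a χ(φ(a + a₀)) )² ≥ 0. □

### 3.2 From equations to exact cover

Write each z_v in binary. By Schaefer's theorem [Sch78], every Boolean relation can be expressed, with auxiliary variables, as a conjunction of constraints "exactly one of these three is true". Express each equation in this way, using constantly many constraints. For each assignment satisfying the equation, fix one valid choice of its auxiliary variables.

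Next we build a set system, using the familiar rings of [GJ79].

- A Boolean variable with p occurrences gets a cyclic sequence of sets P₁, Q₁, …, P_p, Q_p. The sets P_i and Q_i share one new element. The sets Q_i and P_{i+1} share k − 2 new elements.
- A constraint gets one element, common to the sets P of its three occurrences.
- Each occurrence gets a further set F, which shares one new element with its Q. The three sets F of a constraint share k − 1 new elements.

Every set has exactly k elements, and every element lies in two or three sets. To cover each element exactly once, a ring must use all its P's (true) or all its Q's (false). An occurrence must use F exactly when it is true. The elements of a constraint are then covered exactly once if and only if the constraint holds.

Give each set and element a *home* in G. The rings for the bits of z_v live at v, and everything else lives at the vertex of its equation. Each vertex is home to O(1) objects. A set and an element of it have homes at most t apart.

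### 3.3 The instance

Call each incidence between a set and an element a *wire*, directed from the set to the element. Lead it from one home to the other along at most t routed paths. Subdivide every wire into the same constant number, at least 2, of *links*, so that consecutive nodes are within δ/10 in X. The *nodes* are the sets, the elements and the subdivision points.

Each routed path carries O(1) nodes, so every node has O(1) nodes within distance δ/2. Color the nodes with O(1) colors so that distinct nodes this close have different colors. Give a node of color i the second coordinate (i, i², i³) ∈ ℝ³. Realize each link as a shortest path in X × ℝ³.

Let Γ be the resulting network and w_Γ its path metric. The length ℓ_e of each link e lies between 1 and a constant C.

**Lemma 3.3** *There is a constant η ∈ (0,1) such that w(y,y′) ≥ η min(1, w_Γ(y,y′)) for all points y, y′ of Γ.*

**Proof:** The claim is clear if the points lie on one link, or if their projections to X are more than δ/10 apart. Otherwise the ends of their two links are pairwise within 3δ/10 in X, so distinct ends have distinct colors.

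No four of the points (i, i², i³) are coplanar. The links therefore project to segments in ℝ³ that are either disjoint or meet at a positive angle at the image of a common node. There are only constantly many such configurations, and projection shrinks distances along a link by a factor of at most C. □

Let m be a large multiple of 3. Divide each link into 2m equal *gaps* by points numbered 0, …, 2m from its tail. The link places one client at each even point below 2m, and k − 1 clients at each odd point. Clusters of k − 1 clients are also used in the reduction of [AKTT].

Place one additional client at every element node. Thus a set node holds k clients, and every other node holds one. There are O(N) links and n = O(mN) clients.

Give all clients fourth Euclidean coordinate 0. Put the source at (x₀, 0, 0, 0, D), where x₀ is the center of the routing ball and D ≥ k is large. Then D ≤ r_v ≤ D + O(1/D) for every client. Define

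W₀ = 2Dn/k + ½ Σ_e ℓ_e.

### 3.4 The gap

**Lemma 3.4** *If K is large enough in terms of g, then SDP_g ≤ W₀ + O(n/D).*

**Proof:** An assignment z determines which sets are used. Turn *on* all links of the wires of used sets, and turn the other links *off*.

On an off link, the k − 1 clients at each odd point form a tour with the single client just before them. On an on link, they form a tour with the single client just after them. The k clients at the node of a used set form one tour. Wherever the elements are covered exactly once, these rules partition the clients.

Assign each client to a wire on which it lies. Let W(v) be the ball of radius 3t in G around the home of that wire's set. The tour T_v is a function of z on W(v), defined arbitrarily if an equation within W(v) is violated. Two tours T_u and T_v are equal or disjoint whenever the equations within W(u) ∪ W(v) hold.

Since |W(v)| = O(1), we can make b ≥ g|W(v)| for all v. The distributions of Lemma 3.2 then induce a level-g Lasserre solution.

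Every tour in this solution has k clients, so the edges at the source cost 2Dn/k + O(n/D) in total. The remaining cost is one gap for each odd point, which sums to ½Σℓ_e. □

**Lemma 3.5** *There is a constant c₁ > 0, independent of m and D, such that OPT ≥ W₀ + c₁N − O(N/m).*

**Proof:** Take an optimal cover that visits each client once. Define the *excess* of a tour with |T| clients by ex(T) = w(T) − 2D|T|/k. The weight of the cover is 2Dn/k plus the total excess.

Call a tour *full* if it has k clients. The excess of a full tour is at least the diameter of its client set, and that of any other tour is at least 1. Let span(T) be min(1, the w_Γ-diameter of its clients) if T is full, and 1 otherwise. By Lemma 3.3, ex(T) ≥ η span(T).

Call a tour *straight* if it is full and its clients lie on one link, and *crooked* otherwise. A straight tour *crosses* the gaps between its extreme clients. Its excess is at least their total length.

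*Paying for the links.* The two gaps beside each odd point partition a link into pairs. An odd point has fewer than k clients. So one of its two gaps is crossed unless it has a client in a crooked tour.

Put λ = ⌈2kC/η⌉. A crooked tour with a client at least λ gaps from both ends of a link has span at least λ/(2m). Half of its excess is then at least kC/(2m), which pays for one gap at each odd point that it visits. The odd points nearer to the ends account for a total length of O(N/m).

Call a link *uncut* if all gaps in its middle third are crossed. Such a link has m/3 odd points with both gaps crossed, which contribute at least 1/6 extra. Call a crooked tour *bad* if its span is at least 1/3. The unused half of its excess is at least η/6. Hence

OPT ≥ W₀ − O(N/m) + (number of uncut links)/6 + η(number of bad tours)/6.  (2)

*Reading off an assignment.* On every link that is not uncut, choose an uncrossed gap in the middle third as its *cut*. Declare the link on if the cut immediately follows an even point, and off otherwise. The number of clients that the link places before the cut is congruent to 1 modulo k if it is on, and to 0 if it is off.

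Call a node *sound* if all its links have cuts and no bad tour has a client on them. Its *territory* consists of the clients between the node and these cuts.

We claim that the territory of a sound node is a union of full tours. A straight tour cannot pass a cut. A crooked tour that is not bad is full and has w_Γ-diameter less than 1/3. It has clients on two different links at some node, so all its clients are within distance less than 1/3 of that node. It therefore lies wholly inside or wholly outside the territory. This proves the claim.

Each link places mk clients in total. Counting a territory modulo k gives the following conditions at sound nodes.

- At a subdivision node, the two links have the same state.
- At a set node, the number of on links is divisible by k. So all k links are on, or none is.
- At an element node, the number of on links is congruent to 1 modulo k. There are at most 3 ≤ k links, so exactly one is on.

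These are the conditions for an exact cover. If all nodes of a ring and of its wires are sound, the ring determines a truth value. Give the remaining Boolean variables arbitrary values.

An equation is then satisfied whenever all nodes of its gadget, of the rings of its variables, and of their wires are sound. Each uncut link or bad tour affects O(1) nodes, and hence O(1) equations. By Lemma 3.1(c), at least N equations fail. So there are Ω(N) uncut links or bad tours, and (2) proves the lemma. □

**Proof of Theorem 3.1:** Choose the constant m so that the error in Lemma 3.5 is at most c₁N/4. Then choose the constant D so that the error in Lemma 3.4 is at most c₁N/4. For every g, taking K large gives

OPT − SDP_g ≥ c₁N/2 and SDP_g = O(DmN).

None of these constants depends on g. □

**Remark 2** Sections 3.2–3.4 apply to any system of local constraints, and take polynomial time once the routing is given. When every bipartite graph of maximum degree 5 can be routed efficiently with fixed parameters, as in Remark 1, we may start instead from the gap version of 3SAT with five occurrences per variable [Fei98]. For such classes the problem in X × ℝ⁴ has no PTAS of any kind unless P = NP.

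## 4 Open problems

The lower bound uses three Euclidean coordinates to separate the wires and a fourth to place the source. We do not know whether the factor ℝ⁴ can be removed from Theorem 3.1.

We also do not know whether every class that is not tame is hard for all polynomial time algorithms. Such a class need only route one particular family of small-set expanders, whereas Remark 2 uses the graphs supplied by the PCP theorem.
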